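# A tight lower bound for coordinate descent with angle probability on Gaussian linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constants, the iteration count of the randomized coordinate descent method with angle probability (RCDA) on large Gaussian systems. Let $A$ be an $m\times n$ Gaussian matrix of fixed aspect ratio $m/n\ne1$, let the right-hand side come from a Gaussian solution vector, and start from zero. With probability tending to one, RCDA needs $\Theta(n\log(1/\varepsilon))$ steps in expectation to reduce the squared energy error by a factor $\varepsilon$, whenever $\log(1/\varepsilon)$ lies between a constant and $n^{1/20}$. Its gain over ordinary randomized coordinate descent is therefore bounded in this range. Under the same assumptions, sampling by the $\kappa$th power of the sine gains at most $O(\log(1+\kappa))$, and taking the best of $s$ random columns gains at most $O(\log(1+s))$, for $1\le\kappa,s\le n^{1/200}$. The proof combines a discrete local time estimate with a potential built from sparse approximations of the residual.

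**Keywords** Linear systems, randomized coordinate descent, angle probability, lower bound, Gaussian matrix.

**MSC(2010)** 65F10, 60B20, 68W20.

## 1. Introduction

This paper concerns coordinate descent for the linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

understood in the least squares sense. Each step selects a column and minimizes the residual along it. The randomized coordinate descent (RCD) method of Leventhal and Lewis [6] draws the column from a fixed distribution. We ask how many steps can be saved by letting the distribution follow the residual.

Yu, Shen and Shao [14] proposed the RCDA method, which draws column $j$ with probability proportional to $|A_{(j)}^Tr_k|^2/\|A_{(j)}\|_2^2$, where $r_k=b-Ax_k$. Up to a common factor, this weight is the squared sine of an angle. The NRCD method of Niu and Zheng [7] omits the division by the column norm. In the overdetermined Gaussian tests of [14, Tables 1–6], RCD takes between 2.7 and 4.2 times as many steps as RCDA. On such matrices, [14, Theorem 3.1] gives a convergence factor $1-\Theta(n^{-2})$.

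Better guarantees follow from Gower, Molitor, Moorman and Needell [4], whose proportional sampling rule includes RCDA, and from Steinerberger [11], who treated arbitrary powers of the residual in the Kaczmarz method. They give the factor $1-c/n$. Coleman [2] expressed the one-step gain through the inverse participation ratio of the residual, a number between $1$ and $n$. These are upper bounds on the error. They leave open whether the residual becomes concentrated during the iteration, which would make the method much faster.

Less is known about lower bounds for adaptive rules. For the greedy rule, whose rate is analyzed in [8], Stich, Raj and Jaggi [12] constructed a quadratic and an initial point on which every step gains at most a factor four over uniform selection. Their trajectory is explicit and cyclic. For Gaussian systems, Haddock and Needell [5] used the size of Gaussian maxima to motivate a conjectured logarithmic gain for the greedy Kaczmarz method. Their calculation treats the iterate as independent of the unused rows. No such independence is available once all rows or columns have been used many times.

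We prove a lower bound that holds through many passes over the matrix. Take a large Gaussian system with fixed aspect ratio different from one, a Gaussian solution and a zero start, and let $L=\log(1/\varepsilon)$ lie between a constant and $n^{1/20}$. Theorem 5.1 shows that, with high probability, RCD, NRCD and RCDA all need $\Theta(nL)$ steps. It also limits the gain from higher powers of the sine, and from the sampled greedy rule of [3], to the logarithm of the power or sample size, for parameters up to $n^{1/200}$. To our knowledge, no lower bound of order $nL$ was previously known for residual-weighted sampling with exact line search on these matrices.

The idea is as follows. Fast convergence requires the residual to be close to a combination of few columns. An update then replaces the coefficient of the chosen column by the interference from the other columns, and sustained fast convergence requires this interference to be extremely small. The random choices make the interference diffuse, so it is rarely that small. We prove this with a discrete version of the argument behind Tanaka's formula [9, Chapter VI]. We also use restricted isometries [1] and a version of the distinction between compressible and incompressible vectors [10].

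Section 2 describes the methods and our deterministic assumptions. Section 3 proves a general lower bound, and Section 4 verifies its hypothesis for angle probabilities. Section 5 treats Gaussian systems, and Section 6 concludes.

## 2. The RCD and RCDA methods

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\circ$ for the entrywise product. A vector is $N$-sparse if it has at most $N$ nonzero entries. Let $a_j=A_{(j)}/\|A_{(j)}\|$ be the normalized columns, and put

$$\bar A=(a_1,\dots,a_n),\qquad H=\bar A^T\bar A,\qquad B=H-I .$$

The principal submatrix of $B$ on an index set $S$ is $B_{SS}$. Expectation conditional on the first $k$ selections is $\mathbb E_k$.

**Algorithm 1** Coordinate descent with a selection rule

**Input:** $A$, $b$, $x_0$ and $r_0=b-Ax_0$. For $k=0,1,\dots$:

1. Form a probability vector $p_k$ from the history, and draw $j_k$ from $p_k$.
2. Compute $t_k=A_{(j_k)}^Tr_k/\|A_{(j_k)}\|^2$.
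3. Set $x_{k+1}=x_k+t_ke_{j_k}$ and $r_{k+1}=r_k-t_kA_{(j_k)}$.

Let $w_k=A(A^\dagger b-x_k)$, so that $\|w_k\|$ is the energy error. While $w_k\ne0$, define

$$g_k=\bar A^Tw_k=\bar A^Tr_k,\qquad \sigma_k=\|w_k\|/\sqrt n,\qquad \gamma_k=g_k/\sigma_k,\qquad \hat\gamma_k=\gamma_{k,j_k}.$$

The squared sine used in [14] is $\gamma_{k,j}^2/n$. A step satisfies

$$w_{k+1}=w_k-g_{k,j_k}a_{j_k},\qquad \|w_{k+1}\|^2=(1-\hat\gamma_k^2/n)\|w_k\|^2 . \tag{2.1}$$

We consider three kinds of rules.

- **RCD:** $p_{k,j}\propto\|A_{(j)}\|^2$.
- **Power rule with exponent $\kappa\ge1$:** $p_{k,j}\propto d_j|\gamma_{k,j}|^\kappa$, with fixed weights $d_j\in[1,2]$. RCDA has $\kappa=2$ and $d_j=1$. NRCD also has this form with $\kappa=2$, if the squared column norms differ by at most a factor two.
- **Sampled greedy rule of size $s$:** draw $s$ indices uniformly, and select one with the largest $|\gamma_{k,j}|$.

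Call a rule *admissible* if, at every step,

$$\sum_{j\in G}p_{k,j}\ge\frac{|G|}{2n}\quad\text{for every set }G=\{j:|\gamma_{k,j}|\ge t\},\ t\ge0 . \tag{2.2}$$

Power rules and sampled greedy rules are admissible. So is RCD when the squared column norms differ by at most a factor two.

Our assumptions involve two constants $0<\lambda\le1\le\Lambda$.

- **(A1)** The nonzero eigenvalues of $H$ lie in $[\lambda,\Lambda]$.
- **(A2)** $\|B_{SS}\|\le\Lambda(|S|/n)^{2/5}$ for all $S$.
- **(A3)** $B\circ B=(\omega/n)\mathbf 1\mathbf 1^T+Z$, with $\omega\in[\lambda,\Lambda]$ and $\|Z\|\le n^{-1/5}$.
- **(A4)** For every $\lambda n$-sparse $y$, at least $\lambda n$ entries of $Hy$ have modulus at least $\lambda\|y\|/\sqrt n$.
- **(B1)** $w_0\neq0$, and $\|w_0-\bar Ay\|\ge\lambda\|w_0\|$ for every $\lambda n$-sparse $y$.
- **(B2)** $\frac1n\sum_j|\gamma_{0,j}|^q\le(\Lambda q)^q$ for all $q\ge2$.

In Sections 2–4, positive constants $c,C$ depend only on $\lambda,\Lambda$, and $n$ is large in terms of these two numbers. Conditions (A1) and (A2) give

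$$\|B\|\le\Lambda,\qquad \lambda n\le\|\gamma_k\|^2\le\Lambda n,\qquad |B_{ij}|\le\mu:=2\Lambda n^{-2/5}\le 1.$$

For $L=\log(1/\varepsilon)\ge1$, define

$$T=\min\{k:\|w_k\|^2\le\varepsilon\|w_0\|^2\},\qquad \tau=\min\{T,\lceil nL\rceil\}.$$

Since $\|w_{\tau-1}\|^2>\varepsilon\|w_0\|^2$ and $\hat\gamma_{\tau-1}^2\le n$, equation (2.1) implies

$$\sum_{k<\tau}\hat\gamma_k^2\le n(L+1)\le2nL . \tag{2.3}$$

The following upper bound is the standard argument of [4, 6, 11].

**Theorem 2.1.** *Under (A1), every admissible rule satisfies $\mathbb ET\le CnL$.*

**Proof.** Integrating (2.2) over the level sets gives $\mathbb E_k\hat\gamma_k^2\ge\|\gamma_k\|^2/(2n)\ge\lambda/2$. By (2.1) and Markov's inequality, $\Pr(T>k)\le\min\{1,e^{L-\lambda k/(2n)}\}$. Sum over $k$. □

**Remark 2.1.** A matching lower bound cannot be proved one step at a time: if $w_k$ is parallel to a column, RCDA terminates in one step with probability at least $1/\Lambda$. Nor does it follow from (A1) and (A2): for orthonormal columns, RCDA terminates within $n$ steps.

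## 3. A lower bound for admissible rules

In this section we assume (A1)–(A4) and (B1), fix an admissible rule, and scale so that $\|w_0\|^2=n$. We measure the concentration of the rule by

$$\Gamma_k=\sqrt n\,\big(\|p_k\|+\|p_k\circ\gamma_k\|\big),$$

and suppose that, for some $K\ge2$,

$$\mathbb E\sum_{k<\tau}\Gamma_k\le KnL . \tag{3.1}$$

Let $N=\lfloor\eta n\rfloor$. Here $0<\eta\le\lambda/3$ is a constant so small that $\|B_{SS}\|\le1/2$ whenever $|S|\le4N$. Divide the steps $k<\tau$ into consecutive *windows* of $N$ steps, the last possibly shorter.

At the start $k_0$ of a window, choose a $2N$-sparse vector $y_{k_0}$ minimizing $\|w_{k_0}-\bar Ay\|$. Put $v=w_{k_0}-\bar Ay_{k_0}$ and $\rho=\|v\|$. Within the window, define

$$y_{k+1}=y_k-g_{k,j_k}e_{j_k},\qquad h_k=g_k-y_k,\qquad u_k=h_k/\sigma_k,\qquad \hat u_k=u_{k,j_k}.$$

Then

$$w_k=\bar Ay_k+v,\qquad h_{k+1}=h_k-g_{k,j_k}Be_{j_k},\qquad y_{k+1,j_k}=-h_{k,j_k}. \tag{3.2}$$

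Thus $h_k$ is the interference mentioned in the introduction. The vector $y$ is chosen anew in each window.

Fix a constant $0<c_0\le1/4$ with $32\Lambda c_0^2\le\lambda^3$. Call step $k$ *active* if $\rho\le c_0\|w_k\|$. This is known before $j_k$ is drawn, and the active steps form an initial segment of each window.

**Lemma 3.1.** *Let $k$ be a time in a window, including its end. If $y'$ is $N$-sparse and $\rho'=\|w_k-\bar Ay'\|$, then*

$$\rho\le\rho',\qquad \|y_k-y'\|\le3\rho'. \tag{3.3}$$

*In particular, $\rho\le\|w_k\|$ and $\|y_k\|\le3\|w_k\|$, and $\|u_k\|\le C\sqrt n$ for $k<\tau$. At every active step,*

$$\sum_jp_{k,j}\min\{\gamma_{k,j}^2,1\}\ge c . \tag{3.4}$$

**Proof.** The vector $w_k-\bar Ay'$ differs from $w_{k_0}$ by a combination of at most $2N$ columns, so $\rho\le\rho'$. The vector $y_k-y'$ is $4N$-sparse, and $\|\bar A(y_k-y')\|\le2\rho'$. This proves (3.3). Taking $y'=0$ gives the next assertions.

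At an active step, $\|\bar Ay_k\|\ge\frac34\|w_k\|$, so $\|y_k\|\ge\|w_k\|/2$. By (A4), at least $\lambda n$ entries of $Hy_k$ have modulus at least $\lambda\sigma_k/2$. At most $16\Lambda c_0^2n/\lambda^2\le\lambda n/2$ entries of $\bar A^Tv$ exceed $\lambda\sigma_k/4$ in modulus. Since $g_k=Hy_k+\bar A^Tv$, at least $\lambda n/2$ indices satisfy $|\gamma_{k,j}|\ge\lambda/4$. Now apply (2.2). □

The next lemma shows that an update rarely makes a coefficient very small.

**Lemma 3.2.** *Let $\mathcal N(t)$ count the active steps with $|\hat u_k|\le t$. Then*

$$\mathbb E\,\mathcal N(t)\le Ct^{1/6}KnL\qquad(\mu\le t\le1).$$

**Proof.** Define

$$\psi(z)=(|z|+\mu)^{-1/2}(1+|z|)^{-1},$$

and let $\phi''=\psi$ with $\phi(0)=\phi'(0)=0$. The function $\phi$ is even and convex, and $|\phi'|\le\pi$.

For $|\delta|\le\mu$ we have $\psi(z+\delta)\ge\psi(z)/3$. The integral form of Taylor's theorem therefore gives, for all real $z,\delta$,

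$$\phi(z+\delta)\ge\phi(z)+\phi'(z)\delta+\tfrac16\psi(z)\min\{\delta^2,\mu^2\}. \tag{3.5}$$

Put

$$\Phi_k=\sum_j\phi(u_{k,j}),\qquad \Phi_k^+=\sum_j\phi(u_{k,j}-\hat\gamma_kB_{jj_k}),\qquad D_k=\frac1n\sum_j\psi(u_{k,j}).$$

Since $\sigma_{k+1}\le\sigma_k$, (3.2) gives $\Phi_{k+1}\ge\Phi_k^+$ when steps $k$ and $k+1$ belong to the same window. Also $\Phi_k\ge0$, and $\Phi_k^+\le Cn$ by Lemma 3.1 and $|\hat\gamma_k|\le\sqrt n$. Telescoping in each of the at most $CL$ windows yields

$$\sum_{k<\tau}(\Phi_k^+-\Phi_k)\le CnL . \tag{3.6}$$

Let $\tilde p_j=p_{k,j}\min\{\gamma_{k,j}^2,1\}$. Apply (3.5) to every entry and use $|B_{ij}|\le\mu$. With functions acting entrywise, we obtain

$$\mathbb E_k(\Phi_k^+-\Phi_k)\ge-\phi'(u_k)^TB(p_k\circ\gamma_k)+\tfrac16\psi(u_k)^T(B\circ B)\tilde p .$$

The first term is at least $-\pi\Lambda\Gamma_k$. By (A3),

$$\psi(u_k)^T(B\circ B)\tilde p\ \ge\ \omega D_k\sum_j\tilde p_j-\sqrt{n/\mu}\;n^{-1/5}\|p_k\|\ \ge\ \omega D_k\sum_j\tilde p_j-\Gamma_k .$$

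Combining these estimates with (3.1), (3.4) and (3.6) gives

$$\mathbb E\sum_{k\text{ active}}D_k\le CKnL . \tag{3.7}$$

For $\mu\le t\le1$, the inequality $|z|\le t$ implies $\psi(z)\ge1/(3\sqrt t)$. Hence at most $3\sqrt t\,nD_k$ indices satisfy $|u_{k,j}|\le t$. By Cauchy–Schwarz, the conditional probability of selecting one of them is at most

$$\min\{1,\sqrt3\,t^{1/4}\Gamma_kD_k^{1/2}\}\le2t^{1/6}\Gamma_k^{2/3}D_k^{1/3}\le2t^{1/6}(\Gamma_k+D_k).$$

Sum over the active steps, and use (3.1) and (3.7). □

To connect different windows, we need a potential that depends only on the residual. For an integer $1\le\nu\le N$, define

$$\Psi_\nu(w)=\inf\Big\{\sum_{j\in S}\log\Big(|y_j|+\frac{\|w-\bar Ay\|}{\sqrt n}\Big):\ |S|=\nu,\ \operatorname{supp}y\subset S\Big\},$$

with $\log0=-\infty$. Call an active step *exceptional* if $|\hat u_k|\le\mu$, and *ordinary* otherwise.

**Lemma 3.3.** *Suppose that a window runs from time $k_0$ to time $k_1$ and contains $d<\nu$ exceptional steps. Let $Q$ be the sum of $\log(1+|\hat\gamma_k|/|\hat u_k|)$ over its ordinary steps. Then*

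$$\Psi_\nu(w_{k_0})\le\Psi_{\nu-d}(w_{k_1})+Q+Cn .$$

**Proof.** Write $F(S,k)=\sum_{j\in S}\log(|y_{k,j}|+\rho/\sqrt n)$. Let $S$ index the $\nu$ entries of $y_{k_0}$ of largest modulus. Truncating $y_{k_0}$ to $S$ gives an approximation of $w_{k_0}$ with error at most

$$\rho+\sqrt{3N}\min_{j\in S}|y_{k_0,j}|.$$

As $3N\le n$, it follows that $\Psi_\nu(w_{k_0})\le F(S,k_0)+\nu\log2$.

Delete $d$ indices from $S$, including all those selected at exceptional steps, and call the remaining set $S'$. The deleted terms sum to at most $Cn$, because $\log z\le z$, $\|y_{k_0}\|\le3\sqrt n$ and $\rho\le\sqrt n$.

At an ordinary step, (3.2) gives

$$|y_{k,j_k}|\le\big(1+|\hat\gamma_k|/|\hat u_k|\big)\,|y_{k+1,j_k}|.$$

Let $k'$ be the first inactive step of the window, or $k_1$ if there is none. We have shown that

$$\Psi_\nu(w_{k_0})\le F(S',k')+Q+Cn . \tag{3.8}$$

Now take any pair $(S'',y')$ in the definition of $\Psi_{\nu-d}(w_{k_1})$. Its error $\rho'$ is at least $\rho$, by (3.3). There is a nonnegative vector $\zeta$ such that

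$$|y_{k',j}|\le|y'_j|+\zeta_j,\qquad \|\zeta\|\le C\rho'.$$

If $k'=k_1$, this follows from (3.3). Otherwise take $\zeta_j=|y_{k',j}|$ and use $\|y_{k'}\|\le3\|w_{k'}\|\le3\rho/c_0$. Consequently,

$$\log\Big(|y_{k',j}|+\frac{\rho}{\sqrt n}\Big)\le\log\Big(|y'_j|+\frac{\rho'}{\sqrt n}\Big)+\frac{\sqrt n\,\zeta_j}{\rho'},$$

where the last term is omitted if $\rho'=0$.

Sum over $j\in S'$. The last terms contribute at most $Cn$. Replacing $S'$ by $S''$ cannot decrease the sum of the logarithms on the right, since the two sets have equal size and $y'$ vanishes outside $S''$. Taking the infimum and using (3.8) completes the proof. □

**Theorem 3.1.** *Assume (A1)–(A4) and (B1). There is a constant $L_0$ with the following property. If an admissible rule satisfies (3.1) with $K\ge2$, $L\ge L_0$ and $KL\le n^{1/16}$, then*

$$\Pr\Big(T\ge\frac{c\,nL}{\log K}\Big)\ge\frac9{10}.$$

**Proof.** By Lemma 3.2,

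$$\mathbb E\,\mathcal N(\mu)\le Cn^{1-1/15+1/16}=o(n).$$

Thus there are at most $N/2$ exceptional steps with probability at least $19/20$.

Let $t_0=(c_1/K)^6$ for a small constant $c_1\le 1$, and put

$$R=\sum_{k\text{ ordinary}}\log^+(t_0/|\hat u_k|).$$

If $t_0\le\mu$, then $R=0$. Otherwise $R\le\int_\mu^{t_0}\mathcal N(t)\,dt/t$, and Lemma 3.2 gives $\mathbb ER\le Cc_1nL$. Choose $c_1$ so that $R\le NL/16$ with probability at least $19/20$.

Suppose that both events occur. If $\tau<T$, then $T>nL$ and we are done, so assume $\tau=T$. Apply Lemma 3.3 to the successive windows, starting with $\nu=N$. There are at most $1+T/N$ windows, and the final value of $\nu$ is at least $N/2$. Condition (B1) and the choice $y=0$ give, respectively,

$$\Psi_N(w_0)\ge N\log\lambda,\qquad \Psi_\nu(w_T)\le-\nu L/2\le-NL/4 .$$

At an ordinary step,

$$\log(1+|\hat\gamma_k|/|\hat u_k|)\le|\hat\gamma_k|+\log(1/t_0)+\log^+(t_0/|\hat u_k|).$$

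By (2.3), $\sum_{k<T}|\hat\gamma_k|\le\sqrt{2TnL}\le NL/16+CT$. Therefore

$$\frac{NL}4\le Cn+CT+T\log(1/t_0)+\frac{NL}{8}.$$

For $L_0$ large, the term $Cn$ is at most $NL/16$. Since $\log(1/t_0)\le C\log K$, the result follows. □

## 4. The angle probability and its powers

For RCD with comparable column norms, and for sampled greedy rules, $\Gamma_k$ is bounded at every step. For a power rule it can be large, and (3.1) must be derived from the dynamics.

Throughout this section assume (A1)–(A3), and consider a power rule with $1\le\kappa\le n^{1/200}$. Put $q=\kappa+2$. Suppressing the time index in the moments, write

$$M_t=\frac1n\sum_j|\gamma_{k,j}|^t,\qquad X_k=\frac{M_{2\kappa+2}}{M_\kappa M_q},\qquad Y_k=\frac{M_q}{M_\kappa}.$$

The probabilities satisfy

$$\frac{|\gamma_{k,j}|^\kappa}{2nM_\kappa}\le p_{k,j}\le\frac{2|\gamma_{k,j}|^\kappa}{nM_\kappa}. \tag{4.1}$$

**Lemma 4.1.** *The relative increment $\xi_k=\|g_{k+1}\|_q^q/\|g_k\|_q^q-1$ satisfies*

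$$n\,\mathbb E_k\xi_k\le-\tfrac14X_k+Cq^{9/2}.$$

**Proof.** Write $\gamma=\gamma_k$ and $M^*=M_{2\kappa+2}$. If index $i$ is selected, then

$$nM_q\xi_k=-|\gamma_i|^q+\sum_j\big(|\gamma_j-B_{ji}\gamma_i|^q-|\gamma_j|^q\big), \tag{4.2}$$

where the term $j=i$ vanishes because $B_{ii}=0$.

Considering separately the cases $|\delta|\le|z|/\kappa$ and $|\delta|>|z|/\kappa$ shows that $(|z|+|\delta|)^\kappa\le3|z|^\kappa+(q|\delta|)^\kappa$. Taylor's theorem gives

$$|z-\delta|^q-|z|^q\le-q|z|^\kappa z\delta+\frac{q^2}2\big(3|z|^\kappa+(q|\delta|)^\kappa\big)\delta^2 .$$

Insert this in (4.2), take the conditional expectation, and multiply by $M_\kappa$. By (4.1), the term $-|\gamma_i|^q$ contributes at most $-M^*/2$.

*The linear term.* Let $f_j=|\gamma_j|^{\kappa+1}$. The contribution is at most $(2q/n)|z^TBz'|$, for two vectors with $|z_j|,|z'_j|\le f_j$. Set

$$\beta=(32q\Lambda)^{-5/2},\qquad S=\{j:|\gamma_j|^\kappa>M_\kappa/\beta\}.$$

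Then $|S|\le\beta n$, $\|f\|^2=nM^*$ and $\|f_{S^c}\|^2\le nM_\kappa M_q/\beta$. By (A2),

$$|z^TBz'|\le\Lambda\beta^{2/5}\|f\|^2+2\Lambda\|f\|\,\|f_{S^c}\|.$$

The contribution is therefore at most

$$\frac{M^*}{16}+4q\Lambda\sqrt{M^*M_\kappa M_q/\beta}\ \le\ \frac{M^*}8+Cq^{9/2}M_\kappa M_q .$$

*The quadratic term.* Since $(q\mu)^\kappa\le q\mu$ and $\sum_jB_{ij}^2\le\Lambda^2$, the contribution is at most

$$\frac{3q^2}n\sum_{i,j}|\gamma_i|^qB_{ij}^2|\gamma_j|^\kappa+q^3\mu\Lambda^2M^* .$$

The rank-one part in (A3) contributes $3q^2\omega M_qM_\kappa$.

For the remaining part, let $t=(2\kappa+2)/\kappa\in(2,4]$. The absolute row sums of $Z$ are at most $\Lambda^2+\Lambda$. Riesz–Thorin interpolation between $\ell_2$ and $\ell_\infty$ thus gives $\|Z\|_{t\to t}\le Cn^{-1/10}$. The exponent conjugate to $t$ is $(2\kappa+2)/q$, so Hölder's inequality yields

$$\frac1n\Big|\sum_{i,j}|\gamma_i|^qZ_{ij}|\gamma_j|^\kappa\Big|\le Cn^{-1/10}M^*.$$

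In our range of $\kappa$, the quadratic term is consequently at most $M^*/8+Cq^2M_\kappa M_q$. Add the three contributions and divide by $M_\kappa M_q$. □

**Theorem 4.1.** *Under (A1)–(A3) and (B2), every power rule with $1\le\kappa\le n^{1/200}$ satisfies (3.1) with $K=C(1+\kappa)^{9/4}$, for every $L\ge1$.*

**Proof.** We have $\|g_k\|_q^q=n\sigma_k^qM_q$ and $M_q\ge\lambda^{q/2}$. Use $\xi_k\ge\log(1+\xi_k)$ for $k<\tau-1$, and $\xi_{\tau-1}\ge-1$. Together with (B2), this gives

$$\sum_{k<\tau}\xi_k\ge\log\frac{\|g_{\tau-1}\|_q^q}{\|g_0\|_q^q}-1\ge-\frac{qL}2-q\log\frac{\Lambda q}{\sqrt\lambda}-1\ge-Cq^2L .$$

Since $\tau\le2nL$, Lemma 4.1 implies

$$\mathbb E\sum_{k<\tau}X_k\le Cq^{9/2}nL .$$

By (4.1), $\mathbb E_k\hat\gamma_k^2\ge Y_k/2$. Hence (2.3) gives $\mathbb E\sum_{k<\tau}Y_k\le4nL$.

Finally, (4.1) gives $n\|p_k\circ\gamma_k\|^2\le4X_kY_k$. Chebyshev's sum inequality gives $M_{2\kappa}M_2\le M_{2\kappa+2}$, so also $n\|p_k\|^2\le4X_kY_k/\lambda$. Thus $\Gamma_k\le C\sqrt{X_kY_k}$, and Cauchy–Schwarz yields $\mathbb E\sum_{k<\tau}\Gamma_k\le Cq^{9/4}nL$. □

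## 5. Gaussian linear systems

Fix $\alpha>0$ with $\alpha\ne1$, and let $m=\lceil\alpha n\rceil$. We use the test model of [14, Section 5]. The entries of $A$ and $x_\star$ are independent standard normal variables, $x_0=0$, and $b=Ax_\star+b^\perp$ with any $b^\perp\in\operatorname{null}(A^T)$. Constants now depend only on $\alpha$.

We use the following standard estimate [13, Corollary 5.35]. For an $m'\times n'$ standard Gaussian matrix $G$, with probability at least $1-2e^{-t^2/2}$,

$$\sqrt{m'}-\sqrt{n'}-t\le\|Gz\|\le\sqrt{m'}+\sqrt{n'}+t\quad\text{for all unit vectors }z. \tag{5.1}$$

**Lemma 5.1.** *There are constants $\lambda,\Lambda$ such that, with probability tending to one, (A1)–(A4), (B1) and (B2) hold, and the squared column norms differ by at most a factor two.*

**Proof.** Divide $A$ and $b$ by $\sqrt m$, which does not affect the iterates. Decreasing $\lambda$ or increasing $\Lambda$ weakens each condition, so we may check them separately.

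*(A1) and (A2).* Apply (5.1) to every set $S$ of $l$ columns, with $t=2\sqrt{l\log(en/l)}$. A union bound over $S$ and $l$ gives

$$\|A_S^TA_S-I\|\le C\sqrt{(l/n)\log(en/l)}.$$

The case $l=1$ shows that all column norms are $1+O(\sqrt{\log n/n})$. The same bound therefore holds for $B_{SS}$, which proves (A2). Since $\alpha\ne1$, applying (5.1) to $A$ or $A^T$ proves (A1).

*(A3).* Take $\omega=n/m$. The diagonal of $Z$ is $-1/m$. Its off-diagonal part $Z^0$ has entries $\operatorname{tr}(V_iV_j)$, where $V_j=a_ja_j^T-I/m$. These entries have fourth moments $O(m^{-4})$.

The $V_j$ are independent and centered. On traceless symmetric matrices their covariance is $2/(m(m+2))$ times the identity. In the expansion of $\mathbb E\operatorname{tr}(Z^0)^4$, a term with four distinct indices is thus at most $m^2(2/m^2)^4$. There are $O(n^3)$ other terms, each $O(m^{-4})$. Hence $\mathbb E\|Z^0\|^4=O(1/n)$, and Markov's inequality proves (A3).

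*(A4).* Fix a unit vector $y$ supported on a set $S$ of size $\lfloor\eta'n\rfloor$, for a small constant $\eta'$. Condition on the columns in $S$. By (A2), we need only consider the case $\|\bar Ay\|\ge1/2$.

For $j\notin S$, the variables $a_j^T\bar Ay$ are independent. Each has modulus at least $c_2/\sqrt n$ with probability at least $1/2$, for a constant $c_2>0$. By Chernoff's inequality, at least $n/8$ of them do so, except with probability $e^{-n/32}$.

A perturbation of $y$ of norm $\delta=c_2/(8\Lambda)$ changes at most $n/16$ entries of $Hy$ by more than $c_2/(2\sqrt n)$. The $\eta'n$-sparse unit vectors have a $\delta$-net of size at most $(3e/(\delta\eta'))^{\eta'n}$, which is at most $e^{n/64}$ for small $\eta'$. A union bound proves (A4).

*(B1) and (B2).* Conditional on $A$, the vector $w_0=Ax_\star$ is a centered Gaussian on $\operatorname{range}(A)$, with covariance between $cI$ and $CI$ there. In particular, $c\sqrt n\le\|w_0\|\le C\sqrt n$ with probability tending to one.

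By the chi-squared tail bound, its distance from a fixed subspace of $\operatorname{range}(A)$ of at most half the dimension is at least $c\sqrt n$, except with probability $e^{-cn}$. A union bound over sets of $\lfloor\lambda n\rfloor$ columns proves (B1) for small $\lambda$.

The vector $g_0$ is a centered Gaussian with covariance at most $CI$. Thus $\frac1n\sum_j\cosh g_{0,j}$ has bounded mean, and its variance is $O(1/n)$ by the Gaussian Poincaré inequality. It is therefore bounded by a constant with probability tending to one. The inequality $|z|^q\le2q^q\cosh z$ gives (B2). □

**Theorem 5.1.** *Fix $\alpha>0$ with $\alpha\ne1$. There are constants $c,C,L_0>0$ such that, with probability tending to one over $A$ and $x_\star$, the following statements hold whenever*

$$L_0\le L=\log(1/\varepsilon)\le n^{1/20}.$$

*Probabilities and expectations in them refer to the column selections.*

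1. *For each of RCD, NRCD and RCDA,*
$$\Pr(T\ge cnL)\ge\tfrac9{10}\qquad\text{and}\qquad cnL\le\mathbb ET\le CnL .$$
2. *For every power rule with $1\le\kappa\le n^{1/200}$,*
$$\Pr\big(T\ge cnL/\log(1+\kappa)\big)\ge\tfrac9{10}.$$
3. *For every sampled greedy rule with $1\le s\le n^{1/200}$,*
$$\Pr\big(T\ge cnL/\log(1+s)\big)\ge\tfrac9{10}.$$

**Proof.** Work on the event of Lemma 5.1, on which all these rules are admissible.

For RCD we have $p_{k,j}\le2/n$, so (3.1) holds with constant $K$. For a sampled greedy rule we have $p_{k,j}\le s/n$, so it holds with $K=Cs$. For a power rule, including NRCD and RCDA, Theorem 4.1 gives $K=C(1+\kappa)^{9/4}$.

In all cases $KL\le Cn^{9/800+1/20}\le n^{1/16}$ for large $n$. Theorem 3.1 gives the lower bounds, and Theorem 2.1 gives the upper bound. □

**Remark 5.1.** Choosing $L=L_0+Ck/n$ in part 1 shows that RCDA satisfies

$$\mathbb E\|w_k\|^2\ge c\,e^{-Ck/n}\|w_0\|^2\qquad(0\le k\le cn^{21/20}).$$

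On these systems, the factor in [14, Theorem 3.1] can thus be improved to $1-\Theta(1/n)$ and no further, even if a prefactor polynomial in $n$ is allowed. For $m>n$, using the relative solution error of [14] changes $\varepsilon$ by only a bounded factor. For $m<n$, the bound applies to the column iterates $x_k$ of the extended method RECDA in [14], since these are the RCDA iterates.

**Remark 5.2.** For $m<n$, recursion (2.1) is also the error recursion of the Kaczmarz method on a consistent system with the tall matrix $A^T$. The proof of Lemma 5.1 applies unchanged when $w_0$ is a standard Gaussian vector independent of $A$. With such an initial error, Theorem 5.1 therefore also covers the weighted Kaczmarz method [11] and the sampling Kaczmarz–Motzkin method [3] with normalized rows.

**Remark 5.3.** Take $d_j=1$ and $\kappa=\log^3n$. At any step, the probability of selecting an entry smaller in modulus than $(1-1/\log n)\|g_k\|_\infty$ is at most $ne^{-\log^2n}$. In the range of Theorem 5.1, with probability tending to one, every step before $T$ therefore makes a $1-o(1)$ fraction of the greedy progress. Yet the gain over RCD is only $O(\log\log n)$. By (2.3), with probability at least $9/10-o(1)$,

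$$\frac1T\sum_{k<T}\|\gamma_k\|_\infty^2\le C\log\log n .$$

A residual independent of the matrix would give order $\log n$. So the Gaussian-maximum heuristic behind the conjecture in [5] fails along the trajectory of this nearly greedy rule.

## 6. Conclusion

On large Gaussian systems with fixed aspect ratio different from one, a Gaussian solution and a zero start, the angle probability improves the iteration count of RCD by at most a constant factor, for all sufficiently small tolerances down to $\exp(-n^{1/20})$. Higher powers and greedy selection from a sample gain at most the logarithm of their parameter, for parameters up to $n^{1/200}$. The lower bound is tight up to constants for RCDA, for NRCD, and for every fixed exponent $\kappa\ge1$ or sample size.

We have not identified the best constant or shown that the logarithmic gains are attained. The proof does not cover the exact greedy rule, or the limit $\varepsilon\to0$ for a fixed matrix.
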